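\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Testing Interactions with a Continuous Response:\\ A Staircase of Optimal Power\\ in the Gaussian Backward Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simon and Tibshirani test for interactions by looking for correlations that differ between two classes, and leave open the case of a continuous response. There the main effects, the mean and variance of each feature, are unknown functions of the response. We determine what these functions cost when the features are conditionally Gaussian and the correlation varies, on the $n^{-1/2}$ scale, with a given Lipschitz shape. Let the means be $s$-H\"older and the log variances $t$-H\"older, with $0<s,t\le1$. If $s<1/4$, no valid test has nontrivial worst-case power in the limit. If $s>1/4$, the $n^{-1/2}$ rate is attainable for every $t$, but the optimal worst-case power is a step function of $t$. We find its limit for all $t$ other than $1/4,1/6,1/8,\dots$. It equals the classical efficiency bound for $t>1/4$ and, at any nonzero baseline correlation, drops infinitely often as $t\to0$. Each step is attained by a test that standardizes within slices of the response and then permutes the slices. The resulting $p$-values give asymptotic false discovery rate control for polynomially many features.
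\end{abstract}

\section{Introduction}

Many outcomes in genomics, such as age, blood pressure or drug response, are measured on a continuous scale. As with disease status, one would like to know which pairs of genes change their relationship with each other as the outcome changes.

For two classes, Simon and Tibshirani \cite{ST} model the features $X$ given the response $Y$, which they call the \emph{backward model}. They treat a change in a mean or a variance as a main effect, and a change in a correlation as an interaction. Their procedure, TMIcor, removes the main effects by standardizing within class, compares Fisher transformed correlations, and calibrates by permutation. They point out that it does not cover a continuous response.

With a continuous response there are no classes to standardize within. Every observation has its own mean and variance, and any fluctuation in these that we fail to remove distorts the correlation. Two questions arise. Can one still standardize and permute? And how much power must be given up to avoid mistaking a main effect for an interaction?

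We answer both in the Gaussian backward model. Suppose that the means have H\"older exponent $s>1/4$, and that the log variances have exponent $t\notin\{1/4,1/6,\dots\}$. Let the Fisher transformed correlation vary around $\operatorname{arctanh}\rho$ with a given Lipschitz shape and standard deviation $h/\sqrt n$. We show that the largest power a level $\alpha$ test can guarantee tends to $\Phi(h\sqrt{I}-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$ and
\[
I=\begin{cases}
1, & t>1/4,\\
3/(3+\rho^2), & 1/6<t<1/4,\\
I_k(\rho), & 1/(2k+2)<t<1/(2k).
\end{cases}
\]
The number $I_k(\rho)$ is the information about the correlation that remains after projecting out the first $k$ derivatives of the likelihood in the scale parameters. Classical semiparametric theory projects out only the first. For $t<1/4$ and $\rho\ne0$ it therefore gives the right rate but a constant that cannot be attained uniformly.

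The optimal power is reached by a permutation test, tuned to $k$, which stays accurate at the polynomially small levels needed for many pairs. Rough means are more damaging than rough variances: if $s<1/4$, the $n^{-1/2}$ rate itself is lost.

\section{Existing Methods}

For two classes, large-scale testing of correlations was developed further by Cai and Liu \cite{CL}. Dependence of a correlation on a continuous variable is studied as liquid association \cite{Li,Ho}, and through tests of a constant conditional copula \cite{DF,GOV}. Where these methods adjust for the conditional margins, they use parametric models or smoothers. Local permutation tests \cite{Kim,CHB} also group nearby observations, but their null hypothesis is conditional independence.

Our model is conditionally parametric in the sense of Severini and Wong \cite{SW}, whose efficiency theory assumes smooth nuisance functions. Information bounds need not be attainable without smoothness \cite{RB}. For quadratic functionals and variance estimation, the $n^{-1/2}$ rate fails below smoothness $1/4$ \cite{BR,WBCL,Robins,Shen}. Our threshold for the means is an instance of this known phenomenon, and our lower bound follows \cite{WBCL,Shen} in using rapidly oscillating priors with prescribed moments.

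The scores that we use are also known. Projection off higher likelihood derivatives goes back to Bhattacharyya \cite{Bh} and Waterman and Lindsay \cite{WL}, and has returned as higher-order orthogonality \cite{MSZ,BJW}. Suppose that one plugs a smoother with the minimax error $n^{-t/(2t+1)}$ into an order $k$ score. The usual bias bound then requires $t>1/(2k)$, one full step more than we need, and it requires $s>1/2$ for the means.

We close this gap, and prove that no test of any kind does better. We know of no earlier result that identifies these projections as the exact efficiency bounds over H\"older classes.

\subsection{The Backward Model for a Continuous Response}

We observe $n$ independent copies of $(Y,X)$, where $Y$ has a continuous distribution and $X\in\mathbb R^p$ is Gaussian given $Y$. Our test uses only the ranks of the responses. We therefore measure $Y$ on its quantile scale, so that it is uniform on $[0,1]$. For a fixed pair of features, numbered $1$ and $2$, write
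\[
X_j=\mu_j(Y)+\sigma_j(Y)\eps_j,\qquad j=1,2.
\]
Given $Y=y$, the pair $(\eps_1,\eps_2)$ is standard bivariate normal with correlation $\tanh\zeta(y)$. There is no interaction if $\zeta$ is constant.

For $s,t\in(0,1]$ and $L>0$, let $\mathcal M(s,t,L)$ be the class of main effects with $|\log\sigma_j|\le L$ and
\[
|\mu_j(y)-\mu_j(y')|\le L|y-y'|^s,\qquad
|\log\sigma_j(y)-\log\sigma_j(y')|\le L|y-y'|^t .
\]
Fix $\rho_{\max}<1$ and a Lipschitz function $g$ with $\int_0^1g=0$ and $\int_0^1g^2=1$, for instance a linear trend. We consider
\begin{equation}\label{eq:alt}
\zeta(y)=\zeta_0+hg(y)/\sqrt n,\qquad \zeta_0=\operatorname{arctanh}\rho,\quad |\rho|\le\rho_{\max}.
\end{equation}
A test has level $\alpha$ if, when $h=0$, it rejects with probability at most $\alpha$ for all such $\rho$ and all main effects in the class. The optimal worst-case power is
\[
\beta_n(\alpha,\rho,h)=\sup_{\text{level }\alpha\text{ tests}}\ \inf_{\mathcal M(s,t,L)}\Prob_{\rho,h}(\text{reject}).
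\]

\section{Proposal}

We first choose a score that is insensitive to errors in the scales. Let $\eps$ be standard bivariate normal with correlation $\tanh\zeta$, and let $f(x;a,\zeta)$ be the density of $e^a\eps=(e^{a_1}\eps_1,e^{a_2}\eps_2)$. At $a=0$ and $\zeta=\zeta_0$, put
\[
S=\partial_\zeta f/f,\qquad H_\nu=\partial_a^\nu f/f,
\]
where $\nu$ is a multi-index. Fix $k\ge1$. Let $\psi^*$ be the residual of $S$ after projection in $L^2(f)$ on $\{H_\nu:1\le|\nu|\le k\}$, and define
\[
I_k(\rho)=\E\psi^*(\eps)^2,\qquad
\psi_\rho(x)=\frac{\psi^*(x)}{I_k(\rho)}=\sum_{u+v\le D}\gamma_{uv}(\rho)\,x_1^ux_2^v,\qquad D=2k.
\]
Appendix A shows that $I_k>0$ and that the $\gamma_{uv}$ are smooth on $(-1,1)$. The polynomial $\psi_\rho$ is even, $\psi_\rho(-x)=\psi_\rho(x)$. Differentiating under the integral gives, at $\zeta=\zeta_0$,
\begin{equation}\label{eq:orth}
\E\psi_\rho(e^a\eps)=O(|a|^{k+1}),\qquad
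\partial_\zeta\E\psi_\rho(\eps)=1,\qquad
\Var\psi_\rho(\eps)=1/I_k(\rho).
\end{equation}

Next we must standardize. To follow rough main effects we use very short slices of the response. Estimates from such slices are noisy, and raising them to powers would create a bias that destroys \eqref{eq:orth}. We therefore use an independent estimate for each factor of each monomial, in the spirit of double cross-fitting \cite{NR}. Averaging over the order of the factors then cancels the noise to first order. We call the procedure SLIcor, for sliced correlations.

\begin{center}{\bf SLIcor: Algorithm of Order $k$}\end{center}
\begin{enumerate}
\item Sort the observations by response. Use every $(m+1)$st as a separator, leaving $B=\lfloor n/(m+1)\rfloor$ slices of $m$ observations. Discard the separators and any remainder.
\item In each slice, draw at random $2(D+1)$ disjoint groups of size $\ell$, indexed by $j=1,2$ and $r=0,\dots,D$. Let $\hat\mu_{jr}$ and $\hat\sigma_{jr}$ be the mean and standard deviation of feature $j$ in group $(j,r)$, the latter scaled to be unbiased for normal samples.
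\item For each remaining observation $i$ in the slice, form the standardized powers
\[
Z_{iju}=\hat\sigma_{j0}^{-D}\binom Du^{-1}
\sum_{\substack{\mathcal A\subset\{1,\dots,D\}\\|\mathcal A|=u}}\
\prod_{r\in\mathcal A}(X_{ij}-\hat\mu_{jr})\prod_{r\in\{1,\dots,D\}\setminus\mathcal A}\hat\sigma_{jr}.
\]
Let $M_b(u,v)$ be the average of $Z_{i1u}Z_{i2v}$ over these observations in slice $b$, and let $W_b(\rho)=\sum_{u,v}\gamma_{uv}(\rho)M_b(u,v)$.
\item Let $\hat\rho$ be the zero of $\sum_bW_b(\cdot)$ nearest to $B^{-1}\sum_bM_b(1,1)$, or $0$ if there is no unique such zero. With $g_b=g(b/B)-B^{-1}\sum_{b'}g(b'/B)$, compute
\[
T=\sum_bg_bW_b(\hat\rho).
\]
\item The $p$-value $P$ is the fraction of all permutations $\pi$ of the slices for which $\sum_bg_{\pi(b)}W_b(\hat\rho)\ge T$.
\end{enumerate}

We let $m$ grow faster than every power of $\log n$ and more slowly than every power of $n$, and take $\ell\asymp m^{2/3}$.

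The summary $M_b$ does not change if either feature is shifted or positively rescaled within slice $b$. Permuting invariant summaries of small groups is an idea that goes back to Moses \cite{Moses}. Here the main effects vary inside each slice, so the summaries are not exactly exchangeable, and validity needs proof.

\section{Comparisons}

The next result compares the order $k$ score with Fisher's transformation, whose information is $1$. It is proved in Appendix A.

\begin{proposition}\label{prop:info}
For $|\rho|<1$ we have $I_1(\rho)=1$, $I_2(\rho)=3/(3+\rho^2)$, and
\[
I_k(\rho)\ge I_{k+1}(\rho)\ge\frac{1-\rho^2}{\pi^2/4-\arcsin^2\rho}\qquad\text{for all }k.
\]
Also $I_k(0)=1$ for all $k$. If $\rho\ne0$, then $I_{2k}(\rho)<I_k(\rho)$ for all $k$.
\end{proposition}

For $\rho\ne0$ there are thus infinitely many steps, yet the information stays bounded away from zero. The first correction is simple. With
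\[
U=\frac{x_1+x_2}{\sqrt{2(1+\rho)}},\qquad V=\frac{x_1-x_2}{\sqrt{2(1-\rho)}},
\]
the score for $k=1$ is $(U^2-V^2)/2$, the influence function of Fisher's statistic. For $k=2$ it is
\begin{equation}\label{eq:psi2}
\frac{U^2-V^2}{2}-\frac{\rho}{24}\,(U^4-6U^2V^2+V^4).
\end{equation}
At $\rho=0.6$, this first step costs $12\%$ more observations.

\section{Asymptotics}

Throughout, $s,t,L,\rho_{\max},g$ and $k$ are fixed, model \eqref{eq:alt} holds, and $n\to\infty$. We begin with the level and power of the permutation test. The proof is in Appendix B.

\begin{theorem}\label{thm:upper}
Let $s>1/4$ and $t>1/(2k+2)$, and fix $A>0$. Uniformly over $\mathcal M(s,t,L)$, $|\rho|\le\rho_{\max}$ and $n^{-A}\le\alpha\le1/2$, the order $k$ test satisfies
\[
\Prob_{\rho,0}(P\le\alpha)=\alpha\,(1+o(1))
\]
and, uniformly also over $0\le h\le\log n$,
\[
\Prob_{\rho,h}(P\le\alpha)=\Phi\bigl(h\sqrt{I_k(\rho)}-z_\alpha\bigr)+o(1).
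\]
\end{theorem}

The second theorem applies to all tests. It is proved in Appendix C.

\begin{theorem}\label{thm:lower}
There is $c_0>0$ such that the following hold uniformly over $|\rho|\le\rho_{\max}$, $0<\alpha\le1/2$ and $0\le h\le n^{c_0}$.
\begin{enumerate}
\item[(a)] If $k=1$ or $t<1/(2k)$, then $\beta_n(\alpha,\rho,h)\le\Phi\bigl(h\sqrt{I_k(\rho)}-z_\alpha\bigr)+o(1)$.
\item[(b)] If $s<1/4$, then $\beta_n(\alpha,\rho,h)\le\alpha+o(1)$.
\end{enumerate}
\end{theorem}

Together they give our main result.

\begin{theorem}\label{thm:main}
Let $s>1/4$ and $t\notin\{1/4,1/6,1/8,\dots\}$, and put $k=\max\{1,\lfloor1/(2t)\rfloor\}$. For each $A>0$, uniformly over $|\rho|\le\rho_{\max}$, $n^{-A}\le\alpha\le1/2$ and $0\le h\le\log n$,
\[
\beta_n(\alpha,\rho,h)=\Phi\bigl(h\sqrt{I_k(\rho)}-z_\alpha\bigr)+o(1),
\]
and SLIcor of order $k$ attains this power.
\end{theorem}

\begin{proof}
This $k$ meets the conditions of Theorems \ref{thm:upper} and \ref{thm:lower}(a). Running the test at a suitable nominal level $\alpha(1-o(1))$ gives it level $\alpha$ and changes its power by $o(1)$.
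\end{proof}

The steps have a simple explanation. Neighboring responses are about $1/n$ apart, and over that distance a log scale can move by $n^{-t}$. Such fluctuations act as a random effect attached to each observation. Its $j$th moments perturb the density in the directions $H_\nu$, $|\nu|=j$, by about $n^{-jt}$. They can imitate part of an interaction of size $n^{-1/2}$ when $jt<1/2$. For the means, the second moments already imitate all of it.

\subsection{False Discovery Rates}

We now test all $N=p(p-1)/2$ pairs. For each, take twice the smaller of the $p$-values for $g$ and $-g$.

\begin{corollary}
Let $s>1/4$, $t>1/(2k+2)$ and $p\le n^A$, and suppose that the main effects of every pair lie in $\mathcal M(s,t,L)$. Apply the Benjamini--Yekutieli procedure \cite{BY} at a fixed level $\alpha\le1/2$ to the order $k$ $p$-values. Then $\limsup\mathrm{FDR}\le\alpha$, whatever the dependence between pairs. If $p\to\infty$ and $\epsilon>0$ is fixed, any given pair satisfying \eqref{eq:alt} with
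\[
(2+\epsilon)\sqrt{\log p/I_k(\rho)}\le|h|\le\log n
\]
is discovered with probability tending to one.
\end{corollary}

\begin{proof}
The critical values are $u_r=\alpha r/(N\sum_{i\le N}i^{-1})$. A null pair whose $p$-value has distribution function $G$ contributes at most
\[
\sum_{r<N}\frac{G(u_r)}{r(r+1)}+\frac{G(u_N)}N
\]
to the FDR. By Theorem \ref{thm:upper} this is at most $(1+o(1))\alpha/N$, uniformly. The power claim follows from the same theorem, since $z_{u_1/2}\sim2\sqrt{\log p}$.
\end{proof}

\section{Discussion}

In the Gaussian backward model with means smoother than $1/4$, one can standardize and permute with a continuous response. Away from the critical values of $t$, a suitable score makes this asymptotically optimal. The smoothness of the variances decides which score is needed.

Several questions remain. We have not found the exact power at $s=1/4$ or at $t=1/4,1/6,\dots$, nor the detection rate when $s<1/4$. The order $k$ must be chosen from an assumed lower bound on $t$. Our slice and group sizes serve the proofs, and we have not studied finite-sample performance. Finally, the level guarantee uses conditional normality. The lower bound makes little use of it, so we expect similar steps in other conditionally parametric models, but we have not proved this.

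\section{Appendix A}

\begin{proof}[Proof of Proposition \ref{prop:info} and of the properties of $\psi_\rho$]
The functions $S$ and $H_\nu$ are even polynomials with mean zero, of degree at most $2$ and $2|\nu|$. Suppose that $\sum\lambda_\nu H_\nu=0$. Integrating against $|x_1|^u|x_2|^vf$ gives $\sum\lambda_\nu u^{\nu_1}v^{\nu_2}=0$ for all $u,v>0$, so $\lambda=0$. Hence the Gram matrix of the $H_\nu$ is invertible, and the coefficients of $\psi^*$ are smooth in $\rho$.

Clearly $I_k$ is nonincreasing in $k$. The function $\phi(x)=\operatorname{sign}(x_1x_2)$ is scale invariant, so it is orthogonal to every $H_\nu$. Its mean is $(2/\pi)\arcsin\rho$, and therefore
\[
\E\phi\psi^*=\E\phi S=(2/\pi)\sqrt{1-\rho^2}.
\]
Cauchy--Schwarz gives the stated lower bound. In particular $I_k>0$ and the $\gamma_{uv}$ are smooth. At $\rho=0$, $S=x_1x_2$ while each $H_\nu$ is even in each coordinate, so $I_k(0)=1$.

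Suppose that $\rho\ne0$ and $I_{2k}=I_k$. Then the residuals of orders $k$ and $2k$ coincide. The polynomial
\[
\E\psi_\rho(\sigma_1\eps_1,\sigma_2\eps_2)=\sum_{u+v\le2k}\gamma_{uv}\E(\eps_1^u\eps_2^v)\,\sigma_1^u\sigma_2^v
\]
then has all derivatives of order at most $2k$ equal to zero at $(1,1)$, so it vanishes identically. For $u+v$ even, Wick's formula writes $\E\eps_1^u\eps_2^v$ as a sum of nonzero terms of one sign. For $u+v$ odd, $\gamma_{uv}=0$. Hence $\psi_\rho=0$, a contradiction.

It remains to find $I_1$ and $I_2$. Write $a=(c+b,c-b)$, and let $\Sigma$ be the covariance matrix of $(U,V)$ evaluated at $x=e^a\eps$. A direct calculation gives
\[
\Delta:=\Sigma_{11}-\Sigma_{22}=-2e^{2c}\sinh^2b\,\sinh2\zeta_0,\qquad
\Sigma_{12}=e^{2c}\sinh2b\,\cosh\zeta_0 .
\]
Thus $\Delta=-\rho\Sigma_{12}^2+O(|a|^3)$. The mean of $(U^2-V^2)/2$ is $\Delta/2=O(|a|^2)$. The mean of \eqref{eq:psi2} is
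\[
\Delta/2-\rho(\Delta^2-4\Sigma_{12}^2)/8=O(|a|^3).
\]
At $a=0$, both means have derivative $1$ in $\zeta$ at $\zeta_0$.

These properties identify $\psi_\rho$ within the span of $S$ and the $H_\nu$, so we need only check that both functions lie in their respective spans. The three functions $S,H_{10},H_{01}$ span all even quadratics with mean zero. The first order scores in $c$ and $b$ are proportional to $U^2+V^2-2$ and $UV$. So the quartic parts of the second order $H_\nu$ span a space containing
\[
(U^2+V^2)^2-8(UV)^2=U^4-6U^2V^2+V^4,
\]
as required. This quartic has mean zero and variance $192$, and is orthogonal to $U^2-V^2$. Therefore $1/I_1=1$ and $1/I_2=1+\rho^2/3$.
\end{proof}

\section{Appendix B}

This appendix proves Theorem \ref{thm:upper}. All bounds are uniform over the slices and over the parameters in that theorem.

We say that an event holds \emph{with overwhelming probability} if its complement has probability $O(n^{-A'})$ for every $A'$. We write $R=O_*(a_n)$ if $(\E|R|^q)^{1/q}=O(a_n)$ for every fixed $q$. Such bounds can be added and multiplied. By Markov's inequality they imply $|R|\le n^\epsilon a_n$ with overwhelming probability, for each $\epsilon>0$. By Rosenthal's inequality, an average of $B$ independent centered $O_*(1)$ variables is $O_*(B^{-1/2})$.

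We use the following known moderate deviation bounds.

\begin{lemma}\label{lem:cramer}
Let $V$ have variance one and be of one of two forms:
\begin{enumerate}
\item[(i)] a sum of independent centered variables bounded by $\epsilon$;
\item[(ii)] $\sum_ba_{b\pi(b)}$, where $\pi$ is a uniform permutation and the array has zero row and column sums and entries bounded by $\epsilon$.
\end{enumerate}
Then $\Prob(V\ge x)=(1-\Phi(x))\{1+O((1+x^3)\epsilon)\}$ for $0\le x\le\epsilon^{-1/3}$, with an absolute implied constant.
\end{lemma}

Case (i) is the Cram\'er--Feller theorem \cite{Feller}, and case (ii) is the combinatorial bound of Chen, Fang and Shao \cite{CFS}.

Let $J_b$ be the interval between the separators on either side of slice $b$, with $J_1$ starting at $0$. Standard bounds for uniform spacings and for the empirical distribution function show that, with overwhelming probability,
\[
|J_b|\le(m+1)(\log n)^2/n,\qquad \sup_{y\in J_b}|y-b/B|\le n^{-1/3}\qquad\text{for all }b.
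\]
We condition on separator responses with these properties. The slices are then independent. Taken in random order, the observations in slice $b$ are i.i.d., with response uniform on $J_b$.

The next lemma describes a single slice. Part (c) is where the smoothness conditions enter.

\begin{lemma}\label{lem:slice}
There is $c\in(0,1/3)$ such that the following hold at the true $\rho$.
\begin{enumerate}
\item[(a)] $M_b=M_b^\circ+O_*(n^{-c})$, where the $M_b^\circ$ are i.i.d.\ and $M_b^\circ(u,v)=\E_\rho(\eps_1^u\eps_2^v)+O_*(m^{-1/3})$.
\item[(b)] $W_b(\rho)=O_*(m^{-1/2})$ and $m\Var W_b(\rho)=1/I_k(\rho)+O(m^{-1/6})$.
\item[(c)] $\sqrt n\,\E W_b(\rho)=hg_b+O(m^{-1/6})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By invariance we may take $\mu_j=0$ and $\sigma_j=1$ at the left end of $J_b$. On $J_b$ we then have $|\mu_j|\le\delta_1$ and $|\sigma_j-1|\le\delta_2$, where $\delta_1=n^{-s+o(1)}$ and $\delta_2=n^{-t+o(1)}$. Since $s>1/4$, $(k+1)t>1/2$ and $k\ge1$, for small enough $c$,
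\begin{equation}\label{eq:bias}
\delta_1+\delta_2+h/\sqrt n=O(n^{-c}),\qquad
\delta_1^2+(\delta_1+\delta_2)^{k+1}=O(n^{-1/2-c}).
\end{equation}

(a) Write $X_i=\mu(Y_i)+\Gamma(Y_i)\eps_i^\circ$. Here the $\eps_i^\circ$ are i.i.d.\ standard bivariate normal with correlation $\rho$, independent of the responses, and $\Gamma$ is within $O(n^{-c})$ of the identity matrix. Thus $X_i-\eps_i^\circ=O_*(n^{-c})$. Let $M_b^\circ$ be the summary computed from the $\eps_i^\circ$.

Sample means and standard deviations are Lipschitz in the root mean square distance, so this replacement changes them by $O_*(n^{-c})$. Given the responses, Anderson's inequality shows that $\hat\sigma_{j0}^2$ is stochastically larger than a constant times $\chi^2_{\ell-1}/\ell$. Hence $1/\hat\sigma_{j0}=O_*(1)$. As $M_b$ is an average of fixed polynomials in these quantities and $X_i$, we get $M_b-M_b^\circ=O_*(n^{-c})$. For the $\eps_i^\circ$, each $(\hat\mu_{jr},\hat\sigma_{jr})$ equals $(0,1)+O_*(\ell^{-1/2})$, which gives the rest of (a).

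(b) Let $\vartheta$ collect the pairs $(\hat\mu_{jr},\hat\sigma_{jr})$ with $r\ge1$, and let $K=(\hat\sigma_{10}\hat\sigma_{20})^{-D}$. Then
\[
W_b(\rho)=K\operatorname{ave}_i\Psi(X_i;\vartheta),
\]
where the average is over the $m(1-O(m^{-1/3}))$ remaining observations. The polynomial $\Psi$ is affine in each pair, and symmetric in the $D$ pairs belonging to each feature. If all pairs for feature $j$ equal $(\bar\mu_j,\bar\sigma_j)$, then
\begin{equation}\label{eq:diag}
\Psi(x;\vartheta)=(\bar\sigma_1\bar\sigma_2)^D\,\psi_\rho\bigl((x-\bar\mu)/\bar\sigma\bigr).
\end{equation}

Expand $\Psi(\eps_i^\circ;\vartheta)$ around the point where every pair is $(0,1)$. The constant term is $\psi_\rho(\eps_i^\circ)$. By symmetry, each linear coefficient is $1/D$ times a first derivative of \eqref{eq:diag}. These derivatives have mean zero, by evenness of $\psi_\rho$ for $\bar\mu$ and by \eqref{eq:orth} for $\bar\sigma$. After averaging over $i$, the linear terms are therefore $O_*(\ell^{-1/2}m^{-1/2})$. The higher terms are $O_*(\ell^{-1})$, and $K=1+O_*(\ell^{-1/2})$. With (a) and $m=n^{o(1)}$ this gives
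\[
W_b(\rho)=\operatorname{ave}_i\psi_\rho(\eps_i^\circ)+O_*(m^{-2/3}),
\]
and (b) follows from \eqref{eq:orth}.

(c) We return to the actual observations. The expectations $\bar\mu_j=\E\hat\mu_{jr}$ and $\bar\sigma_j=\E\hat\sigma_{jr}$ do not depend on $r$. We have $\bar\mu_j=O(\delta_1)$. Since $\hat\sigma_{jr}$ is Lipschitz and exactly unbiased for normal samples, $\bar\sigma_j=1+O(\delta_1+\delta_2)$. The groups and the remaining observations are independent, and $\Psi$ is affine in each pair. So \eqref{eq:diag} gives the exact identity
\[
\E W_b(\rho)=(\E K)(\bar\sigma_1\bar\sigma_2)^D\;
\E F\Bigl(\frac{\mu(Y)-\bar\mu}{\bar\sigma},\ \log\frac{\sigma(Y)}{\bar\sigma},\ \zeta(Y)\Bigr),
\]
where $Y$ is uniform on $J_b$ and $F(w,a,\zeta)=\E_\zeta\psi_\rho(w+e^a\eps)$. The prefactor is $1+O(m^{-1/3})$. The function $F$ is smooth and even in $w$, so \eqref{eq:orth} yields
\[
F(w,a,\zeta)=(\zeta-\zeta_0)\{1+O(|a|+|\zeta-\zeta_0|)\}+O(|w|^2+|a|^{k+1}).
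\]
Now apply \eqref{eq:bias}, together with $g(Y)=g_b+O(n^{-1/3})$ and $h\le\log n=o(m^{1/6})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $I=I_k(\rho)$, $W_b=W_b(\rho)$ and $\hat W_b=W_b(\hat\rho)$. A bar now denotes an average over slices. Ordinary $O$ and $o$ bounds on random quantities hold with overwhelming probability.

\emph{Estimation of $\rho$.} By Lemma \ref{lem:slice}(a), $\bar M(u,v)=\E_\rho(\eps_1^u\eps_2^v)+o(1)$. In particular $\bar M(1,1)=\rho+o(1)$. Near $\rho$, the function $\bar W(r)$ and its derivative are within $o(1)$ of $G(r)=\E_\rho\psi_r(\eps)$ and its derivative. Differentiating the identity $\E_r\psi_r(\eps)=0$ and using \eqref{eq:orth} gives $G'(\rho)=-1/(1-\rho^2)$. Hence $\bar W'\le-1/2$ on a fixed neighborhood of $\rho$.

Parts (b) and (c), with $\sum g_b=0$, give $\bar W(\rho)=O_*(n^{-1/2})$. So the neighborhood contains exactly one zero, this zero is $\hat\rho$, and
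\[
\hat\rho-\rho=O(n^{-1/2+c/4}).
\]
Part (a) and $\sum g_b=0$ also give $B^{-1}\sum g_bM_b=O_*(n^{-c})$. Since the $\gamma_{uv}$ are smooth,
\[
\sum_bg_b(\hat W_b-W_b)=O(Bn^{-1/2-c/2}),\qquad \max_b|\hat W_b-W_b|=O(n^{-1/3}).
\]

\emph{The observed statistic.} The permutation variance of $T$ is
\[
v^2=\frac1{B-1}\sum_bg_b^2\sum_b\bigl(\hat W_b-\bar W(\hat\rho)\bigr)^2.
\]
By Lemma \ref{lem:slice} and Rosenthal's inequality, $B^{-1}\sum mW_b^2=1/I+O(m^{-1/6})$. Also $B^{-1}\sum g_b^2=1+O(1/B)$ and $mB/n=1+O(1/m)$. So both $v^2$ and $\Var(\sum g_bW_b)$ equal
\[
\frac{B^2}{nI}\{1+O(m^{-1/6})\},
\]
while $\E\sum g_bW_b=Bn^{-1/2}\{h+O(m^{-1/6})\}$.

Let $V$ be $\sum g_bW_b$ standardized to mean zero and variance one. Its independent summands are $O_*(B^{-1/2})$. Truncating them at $n^{-1/3}$ leaves $V$ unchanged with overwhelming probability, and changes its mean and variance by less than any power of $1/n$. Lemma \ref{lem:cramer}(i), applied to both signs, gives for every $A'$
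\begin{equation}\label{eq:V}
\Prob(V\ge x)=(1-\Phi(x))\{1+O(n^{-1/4})\}+O(n^{-A'}),\qquad |x|\le\log n,
\end{equation}
and likewise for $-V$. In particular $|V|\le\log n$ with overwhelming probability. Combining these bounds,
\begin{equation}\label{eq:T}
|T/v-V-h\sqrt I|\le m^{-1/7}.
\end{equation}

\emph{The permutation distribution.} The array $g_{b'}(\hat W_b-\bar W(\hat\rho))/v$ has zero row and column sums and entries $O(n^{-1/3})$. By Lemma \ref{lem:cramer}(ii), the permutation tail of $T/v$ is $(1-\Phi(x))\{1+O(n^{-1/4})\}$ for $|x|\le\log n$. Since $n^{-1/4}=o(m^{-1/7})$, with overwhelming probability
\[
T/v\ge z_\alpha+m^{-1/7}\ \Longrightarrow\ P\le\alpha\ \Longrightarrow\ T/v\ge z_\alpha-m^{-1/7}.
\]
Finally $z_\alpha=O(\sqrt{\log n})$, so moving $z_\alpha$ by $2m^{-1/7}$ changes its normal tail by a factor $1+o(1)$. Both claims now follow from \eqref{eq:V}, with $A'>A$, and \eqref{eq:T}.
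\end{proof}

\section{Appendix C}

This appendix proves Theorem \ref{thm:lower}. We construct a mixture of null laws that reproduces every part of the interaction except $\psi^*$. Let $I=I_k(\rho)$ in case (a) and $I=0$ in case (b), and put $\kappa=h\sqrt I$.

\begin{lemma}\label{lem:mix}
There is $c_0>0$ with the following property. For any sequences $|\rho|\le\rho_{\max}$ and $0\le h\le n^{c_0}$, there are mixtures $Q_0$ and $Q_1$, over main effects in $\mathcal M(s,t,L)$, of the laws with parameters $(\rho,0)$ and $(\rho,h)$ respectively, such that $\Lambda=\log(dQ_1/dQ_0)$ satisfies, under $Q_1$:
\begin{enumerate}
\item[(i)] if $\kappa\to0$, then $\Lambda\to0$ in probability;
\item[(ii)] if $\liminf\kappa>0$, then $(\Lambda-\kappa^2/2)/\kappa\to N(0,1)$ in distribution.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta=h/\sqrt n$. We leave case (a) with $k=1$ to the end.

In case (a), set the means to zero, let $\eta\in\mathbb R^2$ denote the log scales, and put $r=t$. In case (b), set the scales to one, let $\eta$ denote the means, and put $r=s$ and $k=2$. In both cases $kr<1/2$. Writing $f(x;\eta,\zeta)$ for the density, there are bounded coefficients $\lambda_\nu$ such that, at $(0,\zeta_0)$,
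\[
\psi^*=S-\sum_{1\le|\nu|\le k}\lambda_\nu\,\partial^\nu_\eta f/f\qquad\text{has}\qquad\E(\psi^*)^2=I.
\]
In case (a) this is the definition of $I_k$. In case (b) we get $\psi^*=0$ from the identity $\partial_\rho f=\partial_{x_1}\partial_{x_2}f$ for the bivariate normal density.

\emph{The priors.} Choose $c>0$ with $(1+2c)kr<1/2-2c$. Put $d=\min\{c,r,1/4\}/2$ and $c_0=d/4$. Divide $[0,1]$ into $J=\lceil n^{1+c}\rceil$ equal cells, and let $\omega=n^{-c}/J$. Let $w(y)$ vanish at the ends of each cell, rise linearly over a distance $\omega$ from each end, and equal one in between. On each cell set
\[
\eta(y)=\delta\,w(y)\,\xi,\qquad\delta=L\omega^r/2,
\]
where the vectors $\xi\in[-1,1]^2$ are independent across cells. Between $y$ and $y'$ each coordinate changes by at most $\min\{2\delta,\delta|y-y'|/\omega\}\le L|y-y'|^r$. So every realization is in the class.

Under $Q_1$, each $\xi$ is uniform. Let $\E_\xi$ denote the uniform average, and choose polynomials $q_\nu$ with $\E_\xi[q_\nu(\xi)\xi^{\nu'}]=1\{\nu=\nu'\}$ for $0\le|\nu|,|\nu'|\le k$. Under $Q_0$, in the cell with midpoint $y_0$, give $\xi$ the density
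\[
1+\theta g(y_0)q(\xi),\qquad q=\sum_{1\le|\nu|\le k}\lambda_\nu\,\nu!\,\delta^{-|\nu|}q_\nu,
\]
with respect to the uniform law. This integrates to one. It lies in $[1/2,3/2]$ for large $n$, because $\theta\delta^{-k}=O(n^{-c})$.

\emph{The design.} The responses have the same law under $Q_0$ and $Q_1$. Call an observation regular if it is alone in its cell and $w(Y_i)=1$. The expected number of other observations is at most $3n^{1-c}$. For a fixed integer $j_0>1/c$, the probability that some cell has more than $j_0$ observations is at most $n^{1-cj_0}$. So with probability tending to one:
\begin{itemize}
\item no cell has more than $j_0$ observations;
\item all but $n^{1-d}$ observations are regular;
\item $n^{-1}\sum g(Y_i)^2=1+O(n^{-d})$.
\end{itemize}
Condition on such responses. The cells are then independent under both mixtures.

\emph{One cell.} For an occupied cell, let
\[
p(x;u,\theta')=\prod_if\bigl(x_i;w(Y_i)u,\ \zeta_0+\theta'g(Y_i)\bigr),\qquad p_*=p(x;0,0),
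\]
with the product over its observations. The two mixture densities are
\[
p_1=\E_\xi\,p(x;\delta\xi,\theta),\qquad
p_0=\E_\xi\bigl[p(x;\delta\xi,0)\{1+\theta g(y_0)q(\xi)\}\bigr].
\]
When $|u|+|\theta'|=o(1)$, each fixed derivative of $p$ in $(u,\theta')$, divided by $p_*$, is bounded by a polynomial in $|x|$ times $\exp(o(1)|x|^2)$. The same holds for $p/p_*$ and $p_*/p$. So all these ratios, and $p_1/p_0$, are $O_*(1)$, with moments now taken under $p_1$.

Taylor's theorem gives $p_1/p_*=1+O_*(\delta+\theta)$ and
\begin{align*}
\frac{p_1-\E_\xi\,p(x;\delta\xi,0)}{p_*}&=\theta\Bigl\{\sum_ig(Y_i)S(x_i)+O_*(\delta+\theta)\Bigr\},\\
\frac{\E_\xi[p(x;\delta\xi,0)q(\xi)]}{p_*}&=\sum_{1\le|\nu|\le k}\lambda_\nu\frac{\partial_u^\nu p(x;0,0)}{p_*}+O_*(\delta).
\end{align*}
In the second line we expanded to order $k$ and used the definition of $q$. The remainder is of order $\delta^{k+1}\sup|q|=O(\delta)$.

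Let $R=1-p_0/p_1$, which has mean zero under $p_1$. We have shown that $R=O_*(\theta)$ in every occupied cell, and that in the cell of a regular observation
\begin{equation}\label{eq:R}
R=\theta\{g(Y_i)\psi^*(X_i)+O_*(n^{-d})\}.
\end{equation}

\emph{Summing over cells.} It follows that
\[
\sum\E R^2=h^2\{I+O(n^{-d})\}=\kappa^2+o(1).
\]
Also $\sum\E|R|^3=O(n\theta^3)=o(1)$ and $\Var\sum R^2=O(n\theta^4)=o(1)$. Since
\[
|-\log(1-R)-R-R^2/2|\le|R|^3\max\{1,p_1/p_0\},
\]
we obtain $\Lambda=\sum R+\kappa^2/2+o_P(1)$. Chebyshev's inequality gives (i), and Lyapunov's central limit theorem gives (ii).

\emph{Case (a) with $k=1$.} No mixing is needed. Set the means to zero. Take log scales $0$ under $Q_1$ and $\theta g(y)(\lambda_{10},\lambda_{01})$ under $Q_0$. These are in the class for large $n$, since $g$ is Lipschitz. Treat each observation as its own cell. A first order expansion gives \eqref{eq:R} with $d=1/4$ and $c_0=1/16$, and the last step applies as before.
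\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
A level $\alpha$ test $\phi$ has $\E_{Q_0}\phi\le\alpha$, and its worst-case power is at most $\E_{Q_1}\phi$. For every real $\tau$,
\begin{equation}\label{eq:NP}
\E_{Q_1}\phi\le e^\tau\alpha+\E_{Q_1}(1-e^{\tau-\Lambda})_+ .
\end{equation}
We must bound this by $\Phi(\kappa-z_\alpha)+o(1)$. It suffices to do so along sequences on which $\kappa$, $z_\alpha$ and $z_\alpha-\kappa$ converge, possibly to infinite limits.

Suppose that $\kappa\to\kappa_0<\infty$. By Lemma \ref{lem:mix}, $\Lambda$ converges in distribution to $N(\kappa_0^2/2,\kappa_0^2)$. If $z_\alpha\to z<\infty$, take $\tau=\kappa_0z-\kappa_0^2/2$. The right side of \eqref{eq:NP} then tends to $\Phi(\kappa_0-z)$. If $z_\alpha\to\infty$, its limit can be made arbitrarily small by taking $\tau$ large and fixed.

Suppose that $\kappa\to\infty$. If $z_\alpha-\kappa\to-\infty$ there is nothing to prove. Otherwise $z_\alpha\to\infty$, and $\tau=z_\alpha^2/2$ gives $e^\tau\alpha\to0$. The second term of \eqref{eq:NP} is at most
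\[
Q_1(\Lambda>z_\alpha^2/2)=\Phi\Bigl(\frac{\kappa^2-z_\alpha^2}{2\kappa}\Bigr)+o(1)\le\Phi(\kappa-z_\alpha)+o(1).
\]
This proves (a). In case (b), $\kappa=0$ and $\Phi(-z_\alpha)=\alpha$.
\end{proof}

\end{document}
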